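# Repeated-Suffix Obstructions and the Latent Dimension of Higher-Order Janossy Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janossy pooling of arity $k$ sums a learned feature over the $k$-element subsets of $n$ points in $\mathbb R^d$ and then decodes the sum. Universality requires latent dimension $\Theta(nd)$ at $k=1$, while one coordinate suffices at $k=n$. How the requirement falls between these endpoints has been open. We show that it falls slowly. For arbitrary decoders and $k\le n/2$, the latent dimension is at least $n/(2k)$ and at least $(nd/2k)^{1-\ln k/\ln(n/2)}$. It is therefore $(nd)^{1-o(1)}$ for every arity $k=n^{o(1)}$, uniformly in $d$, and bounded latent dimension requires arity linear in $n$. For bounded latent vectors and polynomially Lipschitz decoders we obtain matching bounds: with $d$ polynomial in $n$, approximating Lipschitz targets to small inverse-polynomial error takes dimension $\Theta(nd)$ for all $k\le n^{1-\varepsilon}$, with constants independent of $k$. Both results rest on the fact that a pooled vector is a low-degree polynomial in the multiplicities of appended points. A complementary argument gives the order $\Theta(nd)$ for each fixed $k<n$, with no restriction on $d$ or on the decoder. All results concern uniform approximation with a single pooled bottleneck.

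## I. Introduction

A network on sets must ignore the order of its inputs. Deep Sets [1] does this by summing a feature of each point, and relation networks [2] sum a feature of each pair. Janossy pooling [3] contains both. For a multiset $x=\{x_1,\dots,x_n\}$ in $[0,1]^d$, it computes

$$
x\mapsto \rho(E(x)),\qquad E(x)=\sum_{S\subseteq[n],\ |S|=k}\phi(x_S)\in\mathbb R^M. \tag{1}
$$

Raising $k$ is expensive, since there are $\binom nk$ terms. It is natural to ask what this expense buys: *how much latent dimension can higher-order interactions save in a universal model?*

Counting dimensions does not answer this. The feature $\phi$ may depend on the target, so $E$ need not be injective, and at $k=n$ it can be the target itself. A lower bound must fix one target and then find, for every encoder, a collision that this target detects.

Wagstaff et al. [4] proved that Deep Sets on scalars needs exactly $n$ coordinates and raised the question for higher arity. Syed, Nambiar, and Siegel [5] proved the bound $d(n-1)$ for Deep Sets and the first nontrivial bound for $k\ge2$, which grows roughly like $(nd)^{1/k}$. The upper bound inherited from Deep Sets is $2nd+1$ [6], [7]. They pose the problem of finding the dependence on $d,n,k$ and proving matching bounds for finite-order pooling.

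**Main results and supporting results.**

- **Main results.** (i) With arbitrary decoders, the latent dimension is at least $n/(2k)$, and the exponent $1/k$ improves to $1-\ln k/\ln(n/2)$ (Theorem 3, Corollary 4). This determines the exponent for every subpolynomial arity. (ii) With polynomially stable decoders, arities up to $n^{1-\varepsilon}$ save only a constant factor (Theorem 8, Corollary 10).
- **Supporting results.** We compute the exact latent dimension of the basic hard family at every arity (Proposition 5). We prove the order $\Theta(nd)$ for fixed $k$ in all input dimensions (Theorem 6). We also transfer the lower bounds to softmax-weighted pooling and deep linear attention (Corollary 11).

**Scope and credit.** Antipodal collisions are the standard tool for continuous widths [8], [9]. Using auxiliary input points to make such a collision visible to one fixed target is due to [5]. He and Yu [10] combine antipodal collisions with repeated copies of an appended token. Reducing a symmetric low-order function to a polynomial in counts goes back to Minsky and Papert [11]. Our step is to let multiplicities address the coordinates: there are many addresses, but the encoder's response to all of them has few coefficients. Section V compares the results and states what remains open.

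**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal X_n$ | Multisets of $n$ points in $[0,1]^d$ |
| $M(d,n,k)$ | Least universal latent dimension |
| $M_{\delta,\Lambda}(d,n,k)$ | Least dimension for error $\delta$ with a $\Lambda$-Lipschitz decoder |
| $r,\ q+1$ | Length of the suffix; number of anchor points it uses |
| $X(z,\alpha)$ | Input storing $z$, with suffix multiplicities $\alpha$ |

## II. Pooled Encoders, Suffix Families, and Targets

### A. Admissible Encoders and Latent Dimensions

Give $\mathcal X_n$ the bottleneck metric

$$
\operatorname{dist}(x,x')=\min_{\pi\in S_n}\max_i\|x_i-x'_{\pi(i)}\|_\infty .
$$

This space is compact and has diameter $1$. Its continuous functions are exactly the continuous permutation-invariant functions of $n$ points.

For $1\le k\le n$, a *$k$-ary encoder of dimension $M$* is a map $E$ as in (1) with $\phi:\mathcal X_k\to\mathbb R^M$ continuous. The usual variants are included. An ordered kernel can be symmetrized. A sum of arity $j<k$ is $k$-ary, because each $j$-subset lies in $\binom{n-j}{k-j}$ subsets of size $k$. Sums over $k$-tuples with repeated indices are therefore $k$-ary too.

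**Definition 1 (Universal latent dimension).** $M(d,n,k)$ is the least $M$ with the following property. For every continuous $f:\mathcal X_n\to\mathbb R$ and every $\delta>0$, some $k$-ary encoder $E$ of dimension $M$ and some continuous $\rho$ satisfy $\sup|f-\rho\circ E|\le\delta$.

Our lower bounds on $M(d,n,k)$ also hold for discontinuous $\rho$. For the upper bounds, there is an injective $1$-ary encoder of dimension $2nd+1$ [6], [7], and power sums give one of dimension $n$ when $d=1$ [1]. Hence

$$
M(d,n,k)\le2nd+1,\qquad M(1,n,k)\le n,\qquad M(d,n,n)=1. \tag{2}
$$

Definition 1 lets the decoder read arbitrarily fine digits of the latent vector. The next definition limits this, in the spirit of stable widths [12].

**Definition 2 (Stable latent dimension).** For $\delta>0$ and $\Lambda\ge1$, $M_{\delta,\Lambda}(d,n,k)$ is the least $M$ such that every $1$-Lipschitz $f:\mathcal X_n\to\mathbb R$ admits a $k$-ary encoder $E$ of dimension $M$ and a decoder $\rho$ with

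$$
\sup|f-\rho\circ E|\le\delta,\qquad \sup_x\|E(x)\|_\infty\le1,\qquad |\rho(v)-\rho(v')|\le\Lambda\|v-v'\|_\infty .
$$

The encoder need only be continuous. Taking $E=f-\min f$ shows that $M_{\delta,\Lambda}(d,n,n)\le1$.

### B. Repeated Suffixes and Selector Targets

Fix integers $0\le r<n$ and $q\ge0$. Put $b=n-r$ and $s=b+q+1$, and choose $1\le m\le bd$. For $1\le l\le s$, let

$$
c_l=\Bigl(\frac{2l-1}{2s},\frac12,\dots,\frac12\Bigr).
$$

The $l$-th *slot* is the closed $\ell_\infty$ ball of radius $1/(8s)$ around $c_l$. The slots lie in $[0,1]^d$, and any two are at least $3/(4s)$ apart. The *anchors* are $a_j=c_{b+1+j}$ for $0\le j\le q$. The set of *addresses* is

$$
A_{r,q}=\Bigl\{\alpha\in\mathbb Z_{\ge0}^q:\ \sum_{j=1}^q\alpha_j\le r\Bigr\},\qquad |A_{r,q}|=\binom{r+q}{q}.
$$

Write $\alpha_0=r-\sum_{j\ge1}\alpha_j$.

Pad $z\in[-1,1]^m$ with zeros to obtain $(z^{(1)},\dots,z^{(b)})\in(\mathbb R^d)^b$. The input $X(z,\alpha)\in\mathcal X_n$ consists of

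- the *prefix* $c_l+z^{(l)}/(8s)$, $1\le l\le b$;
- the *suffix*, which has $\alpha_j$ copies of $a_j$ for $0\le j\le q$.

**Lemma 1 (Selector target).** For any distinct $\alpha^1,\dots,\alpha^m\in A_{r,q}$, there is an $8s$-Lipschitz function $f:\mathcal X_n\to[-1,1]$ with

$$
f(X(z,\alpha^i))=z_i\qquad\text{for all }z\in[-1,1]^m,\ 1\le i\le m. \tag{3}
$$

*Proof.* A matching that joins different slots costs at least $3/(4s)$. For equal addresses, the slot-preserving matching costs at most $1/(4s)$ and is therefore optimal. Thus

$$
\operatorname{dist}(X(z,\alpha),X(z',\alpha))=\frac{\|z-z'\|_\infty}{8s}. \tag{4}
$$

For different addresses, every matching joins different slots, while the values in (3) differ by at most $2$. So (3) defines an $8s$-Lipschitz function on a subset of $\mathcal X_n$. Extend it by $f(x)=\inf_y\{f(y)+8s\operatorname{dist}(x,y)\}$, with $y$ ranging over that subset, and clip to $[-1,1]$. ∎

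**Lemma 2 (Polynomial response to a suffix).** For every $k$-ary encoder $E$,

$$
E(X(z,\alpha))=P^\circ(\alpha)+P_z(\alpha)\qquad(\alpha\in A_{r,q}), \tag{5}
$$

where $P^\circ$ and $P_z$ are $\mathbb R^M$-valued polynomials in $q$ variables. The polynomial $P^\circ$ has degree at most $k$ and does not depend on $z$. The polynomial $P_z$ has degree at most $k-1$, and its coefficients are continuous in $z$.

*Proof.* Group the terms of (1) by the set $I$ of prefix points and the numbers $\beta_0,\dots,\beta_q$ of anchor copies that they use. All terms in one group have the same value, which is continuous in $z$ and independent of $\alpha$. The group has $\prod_{j=0}^q\binom{\alpha_j}{\beta_j}$ terms. This count is a polynomial in $\alpha_1,\dots,\alpha_q$ of degree at most $\sum_j\beta_j=k-|I|$. The groups with $I=\emptyset$ give $P^\circ$, and the others give $P_z$. ∎

## III. Latent Dimension with Arbitrary Decoders

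We use the Borsuk–Ulam theorem [8] in the following form. If $F:[-1,1]^m\to\mathbb R^p$ is continuous and $p<m$, then $F(z)=F(-z)$ for some $z$ with $\|z\|_\infty=1$.

### A. Growing Arity

**Theorem 3 (Repeated-suffix obstruction).** For all $0\le r<n$ and $q\ge0$,

$$
M(d,n,k)\ \ge\ \frac{\min\bigl\{d(n-r),\binom{r+q}{q}\bigr\}}{\binom{k-1+q}{q}}. \tag{6}
$$

More precisely, there is a Lipschitz target $f:\mathcal X_n\to[-1,1]$, independent of $k$, on which every $k$-ary encoder of dimension below (6) has uniform error at least $1$ with every decoder.

*Proof.* Let $m$ be the numerator and $D$ the denominator in (6). Choose $m$ distinct addresses and take $f$ from Lemma 1. Suppose $MD<m$.

The coefficients of $P_z$ form a continuous map from $[-1,1]^m$ to $\mathbb R^{MD}$. By Borsuk–Ulam, $P_z=P_{-z}$ for some $z$ with $\|z\|_\infty=1$. By (5), the inputs $X(z,\alpha)$ and $X(-z,\alpha)$ then have the same code at every address $\alpha$.

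Pick $i$ with $|z_i|=1$. At the address $\alpha^i$, the two inputs have target values $1$ and $-1$. Any decoder errs by at least $1$ on one of them. ∎

Below the threshold, no model has smaller uniform error than the constant zero.

**Corollary 4 (Arity–dimension trade-off).**

1. For all $d,n,k$, we have $M(d,n,k)\ge n/(2k)$.
2. For all $d,n,k$, we have $M(d,n,k)\ge 2d\bigl(n-\lceil\sqrt{2nd}\,\rceil\bigr)/(k(k+1))$.
3. If $n\ge3$ and $k\le n/2$, then
$$
M(d,n,k)\ge\Bigl(\frac{nd}{2k}\Bigr)^{1-\theta},\qquad \theta=\frac{\ln k}{\ln(n/2)}. \tag{7}
$$

In particular, if $k=n^{o(1)}$, then $M(d,n,k)=(nd)^{1-o(1)}$ as $n\to\infty$, uniformly in $d$.

*Proof.* For part 1, take $q=1$ and $r=\lfloor n/2\rfloor$ in (6). For part 2, take $q=2$ and $r=\lceil\sqrt{2nd}\,\rceil$, so that $\binom{r+2}{2}\ge nd$. The claim is trivial if this $r$ is at least $n$.

For part 3, put $r=\lfloor n/2\rfloor$, $m=d(n-r)\ge nd/2$, and

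$$
Y_q=\binom{r+q}{q}=\prod_{j=1}^q\Bigl(1+\frac rj\Bigr),\qquad
D_q=\binom{k-1+q}{q}=\prod_{j=1}^q\Bigl(1+\frac{k-1}{j}\Bigr).
$$

We have $0\le\theta\le1$ and $(1+r)^\theta\ge k$. Concavity of $t\mapsto(1+rt)^\theta$ on $[0,1]$ gives $(1+r/j)^\theta\ge1+(k-1)/j$. Hence $D_q\le Y_q^\theta$.

Choose $q\ge0$ with $Y_q\le m<Y_{q+1}$. Apply Theorem 3 at $q$ and at $q+1$, and use $D_{q+1}\le kD_q$:

$$
M(d,n,k)\ge\frac{Y_q}{D_q},\qquad M(d,n,k)\ge\frac{m}{kD_q}.
$$

The geometric mean of these bounds with weights $\theta$ and $1-\theta$ is $(Y_q^\theta/D_q)(m/k)^{1-\theta}$, which proves (7). The last assertion follows from (7) and (2). ∎

Part 1 shows that bounded latent dimension requires $k=\Omega(n)$. Part 2 shows that pairwise pooling needs $(1/3-o(1))nd$ coordinates when $d=o(n)$.

**Remark 1 (Distinct points).** The hard inputs contain repeated points. Excluding repetitions does not help a model with a continuous decoder: its error is continuous, and inputs with distinct points are dense in $\mathcal X_n$.

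### B. Exact Dimension of the Selector Family

For $q=1$, the division by $k$ in (6) reflects a real saving.

**Proposition 5 (Matching dimension for the selector).** Let $q=1$, $m\le\min\{d(n-r),r+1\}$, and $\alpha^i=i-1$. On the inputs $X(z,\alpha^i)$, the least dimension at which $k$-ary pooling approximates (3) with uniform error below $1$ is exactly $\lceil m/k\rceil$. At that dimension the error can be zero.

*Proof.* The lower bound is the proof of Theorem 3.

For the upper bound, note that the slots are disjoint closed sets. So on this family each $z_i$, and also $\alpha$, equals a sum of a continuous one-point feature. Every polynomial of degree at most $k$ in $(z,\alpha)$ is therefore the restriction of a $k$-ary encoder.

Partition $[m]$ into $\lceil m/k\rceil$ groups of size at most $k$. For $i$ in a group $G$, let $\ell_i$ be the Lagrange polynomial of the node $i-1$ among the nodes $\{j-1:j\in G\}$. Set

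$$
E_G=\Gamma\alpha+\sum_{i\in G}z_i\ell_i(\alpha),
$$

where $\Gamma$ exceeds twice the absolute value of each of these sums on the family. Rounding $E_G/\Gamma$ recovers $\alpha$. If $\alpha=i-1$ and $i\in G$, then $E_G-\Gamma\alpha=z_i$. This decoder is continuous on the compact set of codes, so it has a continuous extension. ∎

### C. Bounded Arity in Every Input Dimension

For fixed $k$, (6) is of order $nd$ when $d$ is polynomial in $n$. Larger $d$ forces $q$ to grow. A different family covers that case, at an exponential cost in $k$.

**Theorem 6 (Matching order at bounded arity).** For $1\le k<n$ and every $d$,

$$
M(d,n,k)\ \ge\ \frac{d(n-k)}{2^{k+1}-2}. \tag{8}
$$

Consequently, $M(d,n,k)=\Theta(nd)$ for each fixed $k$, uniformly over $n>k$ and $d\ge1$.

*Proof.* Let $M\ge1$ be below the bound. Put $m_j=2^{j-1}M$ for $1\le j\le k$, and $m_0=\sum_{j=1}^km_j=(2^k-1)M$.

*Step 1 (Inputs and target).* Since $\sum_{j=0}^km_j/d<n-k$, we have $\sum_{j=0}^k(\lfloor m_j/d\rfloor+1)\le n$. Use the family of Section II-B with $r=q=0$ and $m=nd$. Choose disjoint blocks of $\lfloor m_j/d\rfloor+1$ points for $0\le j\le k$. Store a Euclidean unit vector $u_j\in S^{m_j}$ in the coordinates of block $j$, and set all other coordinates to zero. By (4), this embeds $\prod_{j=0}^kS^{m_j}$ in $\mathcal X_n$.

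Read $u_j$ as the coefficient vector of a polynomial of degree at most $m_j$. For $u=(u_1,\dots,u_k)$, let $p(u)\in S^{m_0}$ be the normalized coefficient vector of the product of these $k$ polynomials. The product is nonzero, so $p$ is continuous, and it is odd in each argument. Extend $f(u_0,u)=\langle u_0,p(u)\rangle$ continuously to $\mathcal X_n$.

For a $k$-ary encoder $E$ of dimension $M$, put

$$
g(u)=E(p(u),u)-E(-p(u),u).
$$

The two inputs have target values $1$ and $-1$. It suffices to find a zero of $g$.

*Step 2 (One linear relation).* Each term of (1) misses at least one of the $k+1$ blocks. Summing over the sign of that block gives

$$
\sum_{\sigma_0,\dots,\sigma_k=\pm1}\sigma_0\cdots\sigma_k\,E(\sigma_0u_0,\dots,\sigma_ku_k)=0. \tag{9}
$$

For $\sigma\in\{\pm1\}^k$ and $I\subseteq[k]$, write $\sigma u=(\sigma_1u_1,\dots,\sigma_ku_k)$ and $\sigma^I=\prod_{j\in I}\sigma_j$. Define $g_I(u)=\sum_\sigma\sigma^Ig(\sigma u)$. Since $p(\sigma u)=\sigma^{[k]}p(u)$, equation (9) at $u_0=p(u)$ says that $g_\emptyset\equiv0$. Also,

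$$
g=2^{-k}\sum_Ig_I,\qquad g_I(\sigma u)=\sigma^Ig_I(u).
$$

*Step 3 (A common zero).* We use the standard argument for products of spheres [13], [14]. Let $\gamma_j$ be the tautological line bundle of the $j$-th factor of $\prod_{j=1}^k\mathbb{RP}^{m_j}$. The maps $(g_I)_{I\ne\emptyset}$ define a section of $\bigoplus_{I\ne\emptyset}(\bigotimes_{j\in I}\gamma_j)^{\oplus M}$. The top Stiefel–Whitney class of this bundle is

$$
\prod_{I\ne\emptyset}\Bigl(\sum_{j\in I}t_j\Bigr)^M\ \in\ \mathbb F_2[t_1,\dots,t_k]/(t_1^{m_1+1},\dots,t_k^{m_k+1}).
$$

Exactly $2^{j-1}$ sets $I$ have largest element $j$. In the lexicographic order with $t_k>\dots>t_1$, the leading monomial of the product is therefore $\prod_jt_j^{m_j}$, with coefficient $1$. It survives in the quotient. A bundle with nonzero top Stiefel–Whitney class has no nowhere-zero section [15]. So all the $g_I$ vanish at some $u$, and $g(u)=0$.

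The final assertion follows from (2) and $n-k\ge n/(k+1)$. ∎

## IV. Latent Dimension with Stable Decoders

Theorem 3 matches every coefficient of $P_z$ and $P_{-z}$. A Lipschitz decoder cannot exploit a tiny mismatch, so it is enough to match a few Taylor coefficients. We place the addresses in a small window in the middle of $A_{r,q}$, where the remaining coefficients contribute little.

### A. Local Flattening of Bounded Polynomials

Let $Q^{\le t}$ denote the part of a polynomial $Q$ of total degree at most $t$.

**Lemma 7 (Local flattening).** Let $Q$ be a real polynomial of degree at most $k$ in $q$ variables. Suppose $|Q|\le1$ on $\{-kh,\dots,-h,0,h,\dots,kh\}^q$, where $h>0$. Put $B=6+2\ln k$. If $R\ge2$ and $\|y\|_\infty\le h/(2R)$, then

$$
|Q(y)-Q^{\le t}(y)|\le2B^qR^{-t-1}. \tag{10}
$$

*Proof.* The Lagrange polynomials of the nodes $-k,\dots,k$ satisfy

$$
|\ell_j(\zeta)|=\frac{(k!)^2}{(k+j)!\,(k-j)!}\cdot\Bigl|\frac{\zeta}{\zeta-j}\Bigr|\cdot\prod_{l=1}^k\Bigl|1-\frac{\zeta^2}{l^2}\Bigr|,
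$$

where the middle factor is $1$ for $j=0$. Let $\zeta$ be complex with $|\zeta|\le1/2$. The first factor is at most $1$. The second is at most $1/(2|j|-1)$ for $j\ne0$. The third is at most $e^{\pi^2/24}<2$. Since $\sum_{j=1}^k(2j-1)^{-1}\le1+\frac12\ln k$, we get $\sum_j|\ell_j(\zeta)|\le B$.

Interpolating in each variable gives $|Q|\le B^q$ on the complex polydisc of radius $h/2$. Apply Cauchy's estimate to $\tau\mapsto Q(\tau y)$ on $|\tau|=R$. The homogeneous part of degree $i$ has absolute value at most $B^qR^{-i}$ at $y$. Summing over $i>t$ gives (10). ∎

### B. Lower Bound up to Nearly Linear Arity

**Theorem 8 (Stable obstruction).** Let $n\ge2$ and $\delta\le1/(16n)$. If $n/k\ge(24\ln(nd\Lambda))^4$, then

$$
M_{\delta,\Lambda}(d,n,k)\ \ge\ \frac{nd}{2}\,(nd\Lambda)^{-7/\ln(n/k)}. \tag{11}
$$

*Proof.* *Step 1 (Parameters).* Set

$$
V=nd\Lambda,\quad w=(n/k)^{1/4},\quad q=\Bigl\lceil\frac{\ln V}{\ln w}\Bigr\rceil,\quad r=\lfloor n/2\rfloor,\quad h=\Bigl\lfloor\frac{r}{2qk}\Bigr\rfloor .
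$$

The hypothesis forces $n>e$, so $w\ge24\ln V\ge24$. Since $V\ge n\ge w^4$,

$$
q\le\frac54\cdot\frac{\ln V}{\ln w}=\frac{5\ln V}{\ln(n/k)}\le\ln V\le\frac w{24}. \tag{12}
$$

From $r\ge n/3$ we get $r/(2qk)\ge w^4/(6q)\ge4w^3$, so $h\ge2w^3$. We also have $w^q\ge V$ and $B=6+2\ln k\le8\ln V\le w$.

*Step 2 (Target).* Since $2qkh\le r$, the box $\{0,\dots,2kh\}^q$ lies in $A_{r,q}$. Let $\alpha^*=(kh,\dots,kh)$ be its center. The box contains at least $w^q\ge nd$ addresses within $\ell_\infty$ distance $w$ of $\alpha^*$. Choose $m=d(n-r)$ of them and take $f$ from Lemma 1. Here $s=n-r+q+1\le n$, because $r\ge2q$. So $f/(8n)$ is $1$-Lipschitz.

*Step 3 (Truncation).* Suppose $(E,\rho)$ satisfies Definition 2 for $f/(8n)$. Using Lemma 2, put

$$
Q_z(y)=P^\circ(\alpha^*+y)+P_z(\alpha^*+y).
$$

At integer points with $\|y\|_\infty\le kh$, this is a value of $E$, so each coordinate is at most $1$ in absolute value. Apply Lemma 7 to each coordinate, with $R=w^2$ and $t=q$. Since $h/(2R)\ge w$, we obtain for $\|y\|_\infty\le w$

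$$
\|Q_z(y)-Q_z^{\le q}(y)\|_\infty\le2w^qw^{-2q-2}\le\frac{2}{w^2V}. \tag{13}
$$

*Step 4 (Near collision).* The polynomial $Q_z^{\le q}$ has $M\binom{2q}{q}\le M4^q$ real coefficients, each continuous in $z$. Suppose $M4^q<m$. By Borsuk–Ulam, $Q_z^{\le q}=Q_{-z}^{\le q}$ for some $z$ with $\|z\|_\infty=1$. Pick $i$ with $|z_i|=1$.

By (13), the codes of $X(z,\alpha^i)$ and $X(-z,\alpha^i)$ are within $4/(w^2V)$ of each other. The decoded values therefore differ by at most $4/(w^2nd)<1/(8n)$. The target values differ by $1/(4n)$. One of the two errors exceeds $1/(16n)$, a contradiction.

Hence $M\ge m4^{-q}$. Now use $m\ge nd/2$, (12), and $5\ln4<7$. ∎

### C. Matching Upper Bound

The injective encoders behind (2) come with no bound on $\Lambda$. A net argument, given in the Appendix, supplies one at the cost of a constant factor in dimension.

**Proposition 9 (Stable one-point pooling).** Let $0<\delta\le1$ and $N=\lceil32n^2d/\delta\rceil$. If $\Lambda\ge2N^4$, then $M_{\delta,\Lambda}(d,n,k)\le14nd+1$ for every $k$.

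**Corollary 10 (Arity saves only a constant factor).** Fix $\varepsilon\in(0,1)$ and $C\ge1$. Suppose that $\delta\le1/(16n)$, $\Lambda\ge2\lceil32n^2d/\delta\rceil^4$, and $nd\Lambda\le n^C$. For all sufficiently large $n$ and every $k\le n^{1-\varepsilon}$,

$$
\tfrac12e^{-7C/\varepsilon}\,nd\ \le\ M_{\delta,\Lambda}(d,n,k)\ \le\ 14nd+1. \tag{14}
$$

In the larger range $k\le n/(24C\ln n)^4$, we still have $M_{\delta,\Lambda}(d,n,k)=(nd)^{1-o(1)}$.

*Proof.* For large $n$, the hypothesis of Theorem 8 holds in both ranges. The last factor in (11) is at least $e^{-7C/\varepsilon}$ in the first range and at least $n^{-O(1/\ln\ln n)}$ in the second. Proposition 9 gives the upper bound. ∎

The hypotheses can be met, with a suitable constant $C$, whenever $d$ and $1/\delta\ge16n$ are polynomial in $n$.

## V. Related Work, Positioning, and Scope

### A. Consequences for Attention-Based Pooling

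**Corollary 11 (Normalized pooling and linear attention).** The lower bounds of Theorems 3 and 6 apply to the following models, whatever decoder follows them.

1. *Softmax-weighted pooling.* Each of $H$ heads returns $\sum_Se^{\eta(x_S)}v(x_S)/\sum_Se^{\eta(x_S)}$ over the $k$-subsets $S$, with its own continuous score $\eta$ and value $v$. If the total value dimension is $M_v$, the bounds hold for $M_v+H$.
2. *Deep linear attention.* A continuous embedding of each point is followed by $L$ layers $h_i\leftarrow h_i+\sum_j\langle W_Qh_i,W_Kh_j\rangle W_Vh_j$ of any width, a sum over tokens, and a linear map to $\mathbb R^M$. If $3^L\le n$, the bounds hold with $k=3^L$. In particular, universality requires $M\ge n/(2\cdot3^L)$.

*Proof.* In the first model, the output is a function of the numerators and denominators. Together they form a $k$-ary encoder of dimension $M_v+H$.

In the second, each layer is cubic in the token states. By induction, a state after $L$ layers is a sum over index tuples of continuous functions of at most $3^L$ input points, including its own. The functions do not depend on the indices, so the pooled vector is $3^L$-ary. ∎

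### B. Comparison with Earlier Theory

**Table II. Relation to prior results**

| Prior work | What it shows | Relation to this paper |
|---|---|---|
| Zaheer et al. [1]; Wagstaff et al. [4] | $M(1,n,1)=n$ | Corollary 4 gives $M(1,n,k)\ge n/(2k)$ at every arity. |
| Syed, Nambiar, Siegel [5] | $M(d,n,1)\ge d(n-1)$; a sublinear bound for $k\ge2$ | We get order $nd$ for fixed $k$, and exponent $1-o(1)$ for $k=n^{o(1)}$. |
| Dym, Gortler [6]; Amir et al. [7] | Injective sums of dimension $2nd+1$ | These give the upper bound (2). |
| Zweig, Bruna [16] | A width separation between one-point and pairwise networks with analytic activations | We allow all continuous features and ask for universality. |
| He, Yu [10] | Widths of attention states under common suffixes | Their code is formed before the suffix is appended. Here the encoder reads the suffix. |

The closest work is [5]. Taking $k=1$, $r=1$ and large $q$ in (6) recovers its bound $d(n-1)$. For larger $k$, our gain comes from repeating anchors. Two anchors already provide $r+1$ addresses, while the dependence of each latent coordinate on the prefix is described by only $k$ coefficients. This uses the fact that one kernel is shared by all subsets. Theorem 6 does not use that sharing.

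### C. Limits, Open Problems, and Conclusion

**Limits and open problems.** Our bounds concern worst-case error at a fixed input size. They do not cover softmax self-attention with a separate normalizer for each token, or arbitrary nonlinearities between several pooling stages, since those maps need not have bounded arity.

With arbitrary decoders and growing $k$, we have not determined $M(d,n,k)$ up to a constant factor. For scalars it lies between $n/(2k)$ and $n$. Proposition 5 shows that the selector family with two anchors cannot improve the order $n/k$. With stable decoders, arities within a polylogarithmic factor of $n$ remain open.

**Conclusion.** For every fixed arity, universal Janossy pooling needs the same order of latent dimension as Deep Sets. The exponent is unchanged for all subpolynomial arities. With polynomially stable decoders, the order $nd$ itself persists up to arity $n^{1-\varepsilon}$, although one coordinate suffices at arity $n$.

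## Appendix: Proof of Proposition 9

**A random feature.** Draw $a$ uniformly from $[-1,1]^d$. Let $\xi$ be the piecewise linear function on $[-d,d]$ whose values at the nodes $N^{-2}\mathbb Z\cap[-d,d]$ are independent and uniform on $[-1,1]$, and independent of $a$. Define

$$
e(x)=\frac1n\sum_{l=1}^n\xi(\langle a,x_l\rangle).
$$

Then $e$ is $1$-ary, $|e|\le1$, and $e$ is $2dN^2$-Lipschitz. We claim that

$$
\operatorname{dist}(x,x')\ge\delta/2\quad\Longrightarrow\quad\Pr\bigl[\,|e(x)-e(x')|\le N^{-4}\,\bigr]\le1/N. \tag{15}
$$

If $\|v\|_\infty\ge\delta/2$, then $\langle a,v\rangle$ has density at most $1/\delta$. So, except with probability $4n^2/(\delta N^2)\le1/(8N)$, every pair $x_l,x'_{l'}$ at distance at least $\delta/2$ has projections at least $2N^{-2}$ apart. Fix such an $a$.

Match the two multisets in the sorted order of their projections. Like every matching, this one contains a pair at distance at least $\delta/2$. Hence, for some $i$, the $i$-th smallest projections differ by at least $2N^{-2}$. By symmetry, assume that the one from $x$ is smaller. The interval between them contains a full grid cell $[t,t+N^{-2}]$.

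Add the piecewise linear hat functions of all nodes up to $t$. The resulting function takes values in $[0,1]$, equals $1$ up to $t$, and vanishes from $t+N^{-2}$ on. It sums to at least $i$ over the projections of $x$, and to at most $i-1$ over those of $x'$. There are at most $3dN^2$ nodes. So some nodal value of $\xi$ has coefficient at least $1/(3ndN^2)$ in $e(x)-e(x')$.

Condition on the other nodal values. The event in (15) then has probability at most $3nd/N^2\le3/(32N)$. Adding the two exceptional probabilities proves (15).

**A uniform margin.** Divide $[0,1]^{nd}$ into cubes of side $N^{-7}$ and consider their centers. There are at most $N^{14nd}$ pairs of centers. Let $E$ consist of $14nd+1$ independent copies of $e$. By (15) and a union bound, some realization has $\|E(x)-E(x')\|_\infty>N^{-4}$ for all centers with $\operatorname{dist}(x,x')\ge\delta/2$.

Now let $x,x'$ be arbitrary with $\operatorname{dist}(x,x')\ge\delta$. Rounding moves each by at most $N^{-7}/2$, so the rounded inputs are at least $\delta/2$ apart. Therefore

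$$
\|E(x)-E(x')\|_\infty\ge N^{-4}-2dN^{-5}\ge\tfrac12N^{-4}. \tag{16}
$$

**The decoder.** For a $1$-Lipschitz $f$, put

$$
\rho(v)=\min_{x\in\mathcal X_n}\bigl\{f(x)+2N^4\|v-E(x)\|_\infty\bigr\}.
$$

This function is $2N^4$-Lipschitz, and $\rho(E(x'))\le f(x')$ for every $x'$. For the lower estimate, take $v=E(x')$. If $\operatorname{dist}(x,x')<\delta$, the term for $x$ is at least $f(x')-\delta$. Otherwise, by (16), it is at least $f(x)+1\ge f(x')$. Hence $\sup|f-\rho\circ E|\le\delta$. ∎
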